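# Voltage divergence in the third-order power-grid model: How far loading and Ohmic losses can move the stability boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the third-order model of synchronous machines, the voltages of an idle lossless grid diverge when the matrix $L=X^{-1}-B$ ceases to be positive definite. This article asks whether loading or Ohmic losses permit stable operation beyond this boundary. Loading alone does not. In any lossless network, every equilibrium has at least as many unstable modes as $L$ has non-positive eigenvalues. For a fixed inductive grid with small losses, the nearby boundary is located exactly, among equilibria with voltages bounded below and field voltages bounded above. Its shift is of second order in the losses, with an explicit coefficient. For losses of any size, a matrix inequality bounds the distance beyond the boundary in terms of the machine constants, the voltages and $(2/\pi+o(1))\,\gamma\ln N$. Here $N$ is the number of machines and $\gamma$ is a weighted norm of the conductance matrix. Specially constructed grids show that both the logarithm and the constant $2/\pi$ are optimal.

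> A synchronous machine that feeds too much capacitance excites itself, and its voltage runs away. Loaded lines absorb reactive power, so one might hope to suppress this effect by sending more power through the grid. Loading does restore stationary states with ordinary voltages, and their angle and voltage subsystems can each be stable. This article shows that, without losses, all of these states are nevertheless unstable. The reason resembles Earnshaw's theorem in electrostatics. Resistive terms weaken the obstruction, by an amount that can grow with the logarithm of the size of the grid.

## I. Introduction

The third-order model is the simplest description of synchronous machines that couples rotor angles to voltage dynamics [1]. Sharafutdinov *et al.* [2] reduced its linear stability in lossless grids to the definiteness of a symmetric matrix. Böttcher, Witthaut and Rydin Gorjão [3] extended the analysis to leading order in the losses, using the hermitian part of a reduced Jacobian.

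The two-machine stability maps of Ref. [3] have a striking feature. The region called B, at whose edge the voltages diverge, begins at the reactance difference $\Delta X=5$, irrespective of the transmitted power and of the loss factor. The criteria in Refs. [2, 3] do not explain this. Their angle-free voltage criterion is only sufficient, and their necessary criterion contains cosines of the angle differences, so it becomes easier to satisfy under load. Thümler, Zhang and Timme [4] showed that the voltage subsystem is stable if no shunt is capacitive, which is the case they regard as physical. They left the range beyond the sufficient criterion as potentially unstable.

Later work gives exact criteria for a *given* operating point of a lossless grid [5, 6]. For lossy grids there are sufficient certificates [7, 8] and a cofactor description of static bifurcations [9], and the symmetric part of the Jacobian is still used as an approximation [10]. The question here concerns all operating points at once:

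*Can any choice of power injections stabilise a grid beyond its voltage-divergence boundary, and how much do losses change the answer?*

Sections II and III introduce the model and linearise it in complex coordinates. Section IV shows that the answer is no for lossless grids (Theorem 1) and bounds the effect of arbitrary losses (Theorem 2). Section V derives explicit criteria and locates the boundary of a fixed inductive grid with small losses, under mild bounds on the operating point (Theorem 3). Section VI shows on model systems that Theorem 2 is asymptotically sharp (Theorem 4). These systems are extremal constructions with small inertia and some lines in antiphase. Section VII concludes.

## II. Modelling power grids with capacitive shunts

### A. Third-order model

For machines $j=1,\dots,N$ with $N\ge2$, the equations of motion are [1, 3]

$$
\dot\delta_j=\omega_j,\qquad M_j\dot\omega_j=P^m_j-D_j\omega_j-P_j,\qquad T_j\dot E_j=E^f_j-E_j+X_jI_j, \tag{1}
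$$

with

$$
\begin{aligned}
P_j&=\sum_k E_jE_k\,[B_{jk}\sin(\delta_j-\delta_k)+G_{jk}\cos(\delta_j-\delta_k)],\\
I_j&=\sum_k E_k\,[B_{jk}\cos(\delta_j-\delta_k)-G_{jk}\sin(\delta_j-\delta_k)].
\end{aligned}
$$

Here $X_j$ is the difference between the static and transient reactances. The constants $M_j,D_j,T_j,X_j$ and the field voltages $E^f_j$ are positive. The susceptance matrix $B$ and the conductance matrix $G$ are real and symmetric, and their diagonals include the shunts.

A grid is called *inductive* if $B_{jk}\ge0$ for $j\ne k$ and the graph of the positive entries is connected. A nodal symbol without an index denotes the corresponding vector or diagonal matrix. Norms are Euclidean or spectral, and $\mathbb I$ is the identity.

### B. The voltage-divergence boundary

Define

$$
L=X^{-1}-B,\qquad u_j=E_je^{i\delta_j},\qquad z_j=e^{-i\delta_j}\big((L+iG)u\big)_j ,
$$

and set $\tau_j=T_j/X_j$, $b_j=E^f_j/X_j$ and $f_j=\Re z_j$. Then $P_j=E_j\Im z_j$, and (1) becomes

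$$
\tau_j\dot E_j=b_j-f_j,\qquad M_j\ddot\delta_j+D_j\dot\delta_j=P^m_j-P_j. \tag{2}
$$

A positive definite matrix with non-positive off-diagonal entries has an entrywise non-negative inverse. Hence a lossless inductive grid with $L\succ0$ has an idle state with $\delta=0$ and positive voltages $E^0=L^{-1}b$. These voltages diverge as

$$
\sigma=-\lambda_{\min}(L)
$$

increases to zero. We call $\sigma=0$ the *voltage-divergence boundary* and $\sigma$ the *depth* beyond it. An inductive grid can reach the boundary only with net capacitive shunts, such as line charging or capacitor banks.

## III. Equilibria and linear stability analysis

### A. Equilibrium states

An equilibrium has constant voltages $E_j>0$ and a common frequency $\omega_j=\Omega$. It solves

$$
f=b,\qquad P+\Omega D\mathbf 1=P^m .
$$

At an equilibrium we write

$$
z_j=(a_j+ip_j)E_j,\qquad a_j=b_j/E_j>0,\qquad p_j=P_j/E_j^2 .
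$$

No restriction is placed on the angle differences.

### B. Linearisation in complex coordinates

Let $\epsilon_j$ and $\xi_j$ be the perturbations of $E_j$ and $\delta_j$. Put $y_j=E_j\xi_j$, $w=\epsilon+iy$ and $U=\operatorname{diag}(e^{i\delta_j})$. With $w'=U^\dagger(L+iG)Uw$, one has $dz_j=w'_j-iy_j(a_j+ip_j)$. Therefore

$$
df_j=\Re w'_j+p_jy_j,\qquad dP_j/E_j=\Im w'_j-a_jy_j+p_j\epsilon_j . \tag{3}
$$

For $x=(\epsilon,y)\in\mathbb R^{2N}$, the linearised equations read

$$
\Psi\ddot x+\Phi\dot x+(S+A)x=0,\qquad \Phi=\tau\oplus DE^{-2},\qquad \Psi=0\oplus ME^{-2}. \tag{4}
$$

The antisymmetric matrix $A$ is the real form of $w\mapsto iU^\dagger GUw$. The symmetric matrix $S$ is given by

$$
x^\top Sx=w^\dagger U^\dagger\big(L-\tfrac12a\big)Uw+\Re\sum_j\big(\tfrac12a_j-ip_j\big)w_j^2 . \tag{5}
$$

Up to the scaling of the angles, $-S$ is the hermitian part of the reduced Jacobian of (1).

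The $3N$ eigenvalues are the roots of

$$
\chi(\mu)=\det(\mu^2\Psi+\mu\Phi+S+A).
$$

One root is zero and belongs to the global phase shift $x=(0,E)$. The equilibrium is *stable* if this root is simple and all others have negative real part. It is *unstable* if some root has positive real part. Deleting $A$ from (4) gives the *symmetrised problem*.

We use one known criterion [2, Lemma 2]: for $G=0$, the equilibrium is stable if $S\succeq0$ and the kernel of $S$ is spanned by the phase shift.

## IV. Analytic stability results

### A. The lossless case

The power injections appear only in the last term of (5), which changes sign under $w\mapsto iw$. Whatever stiffness they add in one direction, they remove in another. The same mechanism underlies Earnshaw's theorem and the index bound of Andreotti and Frankel [11], whose dimension count we borrow.

For $\mu\ge0$, define

$$
L_\mu=L-\tfrac12a+\tfrac12\mu\,(\tau+DE^{-2})+\tfrac12\mu^2ME^{-2}. \tag{6}
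$$

This matrix contains neither rotor angles nor power injections. The following lemma holds with or without losses.

**Lemma 1.** *If $L_\mu$ has $n$ negative eigenvalues, then the symmetrised problem has at least $n$ real eigenvalues larger than $\mu$, counted with multiplicity.*

*Proof.* Let $Q(w)$ be the real quadratic form of $S_\mu=S+\mu\Phi+\mu^2\Psi$. The substitution $w\mapsto iw$ reverses the last term of (5) and exchanges $\epsilon_j^2$ with $y_j^2$. Hence

$$
Q(w)+Q(iw)=2\,w^\dagger U^\dagger L_\mu Uw .
$$

The right-hand side is negative definite on a complex subspace $\mathcal V$ of real dimension $2n$. If $Q\ge0$ on a real subspace $\mathcal W\subset\mathcal V$, then $\mathcal W\cap i\mathcal W=\{0\}$, so $\dim\mathcal W\le n$. Thus $S_\mu$ has at least $n$ negative eigenvalues.

The ordered eigenvalues of $S_t$ are continuous in $t$ and positive for large $t$. At least $n$ of them therefore vanish somewhere in $(\mu,\infty)$. Finally, the multiplicity of a root of $\det S_t$ is at least $\dim\ker S_t$. ∎

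**Theorem 1** (Loading cannot move the boundary). *Let $G=0$.*

*I. For any power injections and field voltages, every equilibrium has at least as many positive real eigenvalues as $L$ has non-positive eigenvalues. Every stable equilibrium satisfies $L\succeq\frac12a$.*

*II. An inductive grid with given field voltages has a stable equilibrium for some power injections if and only if $L\succ0$.*

*Proof.* Since $A=0$ and $a\succ0$, part I is Lemma 1 with $\mu=0$. This also gives the necessity in part II.

If $L\succ0$, take the idle state, for which $S=L\oplus(L-a)$. The matrix $L-a$ is irreducible, has non-positive off-diagonal entries and annihilates the positive vector $E^0$. By the Perron–Frobenius theorem it is positive semi-definite with a one-dimensional kernel. The idle state is therefore stable. ∎

### B. The lossy case

With losses, an unstable symmetrised problem does not imply an unstable equilibrium. Ref. [3] compares the two problems perturbatively. We need a comparison that holds at all orders. Set

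$$
\Theta=\operatorname{diag}\big(\min\{\tau_j,\,D_j/E_j^2\}\big),\qquad \gamma=\|\Theta^{-1/2}G\,\Theta^{-1/2}\|,
$$

and

$$
c_N=\min_{r>1}\ \frac{2r}{\pi}\ln\Big(6N\,\frac{r+1}{r-1}\Big).
$$

The choices $r=2$ and $r=1+1/\ln N$ give

$$
c_N\le\frac4\pi\ln(18N),\qquad c_N\le\frac2\pi(\ln N+\ln\ln N)+O(1).
$$

**Theorem 2** (Bound for arbitrary losses). *Consider any equilibrium, and let $\alpha\ge0$ be the largest real part of its eigenvalues. Every real eigenvalue $\mu_0$ of the symmetrised problem satisfies*

$$
\mu_0\le\alpha+c_N\gamma .
$$

*In particular, every equilibrium that is not unstable satisfies*

$$
L_\mu\succeq0\quad\text{for}\quad\mu=c_N\gamma . \tag{7}
$$

*Proof.* The case $\gamma=0$ is immediate, so let $\gamma>0$. Since $\Phi\succeq\Theta\oplus\Theta$, we have $|x^\dagger Ax|\le\gamma\,x^\dagger\Phi x$ for all $x\in\mathbb C^{2N}$.

Replace $A$ in (4) by $tA$ with $t\in\mathbb C$. The resulting first-order system has a $3N\times3N$ matrix $J_t$ that is affine in $t$. Let $\mu$ be one of its eigenvalues with $\Re\mu\ge0$, and let $x$ be a corresponding mode. The imaginary part of $x^\dagger(\mu^2\Psi+\mu\Phi+S+tA)x=0$ gives

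$$
|\Im\mu|\,\big(x^\dagger\Phi x+2\,\Re\mu\;x^\dagger\Psi x\big)\le|t|\,\gamma\,x^\dagger\Phi x .
$$

Hence $|\Im\mu|\le|t|\gamma$.

Fix $r>1$, put $s=\pi/(2r\gamma)$, and consider the harmonic function

$$
\psi(t)=3N+\Re\operatorname{tr}e^{sJ_t}=\sum_{\mu\in\operatorname{spec}J_t}\big(1+\Re e^{s\mu}\big).
$$

For $|t|\le r$ every summand is non-negative. Indeed, $|e^{s\mu}|<1$ if $\Re\mu<0$, and $s|\Im\mu|\le\pi/2$ otherwise. Harnack's inequality on this disc yields

$$
e^{s\mu_0}\le\psi(0)\le\frac{r+1}{r-1}\,\psi(1)\le\frac{r+1}{r-1}\,6N\,e^{s\alpha}.
$$

Taking logarithms and minimising over $r$ proves the first claim. Lemma 1 then gives (7). ∎

A logarithm of the dimension is familiar from Kahan's bound for nearly hermitian matrices [12] and from the norm of triangular truncation [13]. The exponential test function follows Zygmund's treatment of conjugate functions [14]. The argument above applies directly to the mixed first- and second-order system (4), and its constant does not depend on the inertia.

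## V. Explicit stability criteria

### A. Criteria without rotor angles

**Corollary 1.** *Let $G=0$. If a non-empty set $\mathcal S$ of nodes satisfies*

$$
\sum_{j\in\mathcal S}X_j^{-1}\le\sum_{j,k\in\mathcal S}B_{jk},
$$

*then every equilibrium is unstable.*

*Proof.* The quadratic form of $L$ is non-positive on the indicator vector of $\mathcal S$, so Theorem 1 applies. ∎

For stability of the full lossless system, the cosines can thus be deleted from Corollary 2 of Ref. [3].

**Corollary 2.** *At a stable equilibrium of a lossless inductive grid, the harmonic mean of the ratios $E_j/E_j^0$, with weights $b_jE_j^0$, is at least $1/2$.*

*Proof.* Testing $L\succeq\frac12a$ with $E^0$ gives $\sum_jb_jE^0_j\ge\frac12\sum_jb_j(E^0_j)^2/E_j$. ∎

**Corollary 3.** *Suppose that a stable equilibrium has $\tau_j,\,D_j/E_j^2\in[\theta_-,\theta_+]$ and $M_j/E_j^2\le m_+$ for all $j$, where $\theta_->0$. Then*

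$$
\sigma\le\frac{\theta_+}{\theta_-}\,c_N\|G\|+\frac{m_+}{2\theta_-^2}\,c_N^2\|G\|^2 .
$$

*Proof.* Insert $\gamma\le\|G\|/\theta_-$ in (7). ∎

### B. The exact boundary for small losses

Fix an inductive grid on the boundary and denote its matrix $L$ by $L_*$. This matrix is positive semi-definite, and its kernel is spanned by a positive unit vector $v$. Consider the family

$$
L=L_*-\sigma\mathbb I,\qquad G=l\,G_*,
$$

where $G_*$ is a fixed conductance matrix and $l$ is the loss factor. The family arises by adding the shunt susceptance $\sigma$ at each node. One may instead lower each $X_j^{-1}$ by $\sigma$. Then $\tau$ and $b$ depend smoothly on $\sigma$, which does not affect the proof.

With $V=\operatorname{diag}(v)$, define

$$
h=G_*v-\frac{v^\top G_*v}{\operatorname{tr}D}\,V^{-1}D\mathbf 1 .
$$

The entry $v_jh_j$ is the dissipation drawn from machine $j$ in the profile $v$, minus the share of the total supplied by its damping term. Note that $h\perp v$.

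Fix $\rho>0$. Call an equilibrium *admissible* if $E_j\ge1/\rho$ and $E^f_j\le\rho$ for all $j$. Arbitrarily large voltages are allowed.

**Theorem 3** (Boundary of a fixed grid). *There are $\eta,l_0>0$ and an even, non-negative, analytic function*

$$
\sigma_*(l)=l^2\,h^\top L_*^+h+O(l^4), \tag{8}
$$

*where $L_*^+$ is the pseudoinverse, such that the following holds for $|l|<l_0$.*

*I. For $|\sigma|<\eta$, some choice of power injections and field voltages gives a stable admissible equilibrium if and only if $\sigma<\sigma_*(l)$.*

*II. For every fixed choice of power injections and field voltages, there is a branch of equilibria whose voltages diverge like $(\sigma_*-\sigma)^{-1}$ as $\sigma\uparrow\sigma_*(l)$.*

*The function $\sigma_*$ depends only on $L_*$, $G_*$ and $D$. It vanishes identically if and only if $h=0$.*

*Proof.* **Step 1: Local coordinates.** Set $\delta_N=0$ and introduce

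$$
R=v^\top E,\qquad \beta=v^\top f,\qquad f_\perp=f-\beta v,\qquad q=P+\Omega D\mathbf 1 .
$$

At the base point $E=v$, $\delta=0$, $\Omega=\sigma=l=0$, one has

$$
df=L_*\,dE-v\,d\sigma,\qquad dq=VL_*V\,d\delta+VG_*v\,dl+D\mathbf 1\,d\Omega . \tag{9}
$$

The matrix $VL_*V$ is the Laplacian of a connected graph, so all its cofactors equal one positive number. The Jacobian determinant $\mathcal J$ of

$$
(E,\delta_1,\dots,\delta_{N-1},\Omega)\mapsto(Rv+f_\perp,\,q)
$$

at the base point is this number times $\det(L_*+vv^\top)\operatorname{tr}D$, and is therefore positive. Locally, $\beta$ is thus an analytic function of $(R,f_\perp,q,\sigma,l)$.

Up to a positive factor,

$$
\chi(\mu)=\det\begin{pmatrix}\mu\tau+\partial_Ef&\partial_\delta f\\ \partial_EP&\mu^2M+\mu D+\partial_\delta P\end{pmatrix}.
$$

Add all other angle columns to the last one. This shows that $\chi'(0)$ has the sign of the Jacobian determinant of $(f,q)$, which near the base point equals $\mathcal J\,\partial_R\beta$. This is a form of the cofactor margin of Ref. [9]. If it is negative, $\chi$ has a positive root.

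The sign is unchanged by scaling all voltages or by changing $\Omega$. We may therefore evaluate it at the *normalised point* with $R=1$ and $\mathbf 1^\top q=0$. On this set we write $\beta(f_\perp,q)$, suppressing $\sigma$ and $l$.

The scaling $(E,\Omega)\mapsto(tE,t^2\Omega)$ multiplies $R,\beta,f_\perp$ by $t$ and $q$ by $t^2$. Euler's identity gives

$$
\partial_R\beta=\beta-f_\perp\!\cdot\nabla_{f_\perp}\beta-2\,q\cdot\nabla_q\beta . \tag{10}
$$

**Step 2: The threshold.** From $E^\top f=u^\dagger Lu$ and $R=1$,

$$
\beta=(u-v)^\dagger L_*(u-v)-\sigma\|u\|^2-(E-v)^\top f_\perp . \tag{11}
$$

At the base point, $\partial_\sigma\beta=-1$ and the other first derivatives vanish. For $f_\perp=0$ and $\sigma=0$, equation (9) gives $u-v=iy$ to first order, with $L_*y=V^{-1}q-lh$. Hence

$$
\beta=(V^{-1}q-lh)^\top L_*^+(V^{-1}q-lh)+O\big((\|q\|+|l|)^3\big). \tag{12}
$$

Since $V^{-1}q\perp v$, the Hessian in $q$ is positive definite. Choose a product of small balls $\mathcal U$ in the variables $(f_\perp,q,\sigma,l)$ on which $\beta$ is convex in $q$ and

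$$
\mathcal J>0,\qquad\partial_\sigma\beta<0,\qquad\|\nabla_{f_\perp}\beta\|\le\tfrac16\min_jv_j .
$$

Define $\sigma_*(l)$ by $\beta(0,0)=0$. It is analytic by the implicit function theorem and non-negative by (11). It is even because reversing the signs of $(\delta,\Omega,l)$ preserves $f$ and reverses $q$. Equation (12) now gives (8), whose coefficient is positive if $h\ne0$. If $h=0$, then $u=v$ solves $f=q=0$ at $\sigma=0$ for every $l$, with a suitable $\Omega$. In that case $\sigma_*\equiv0$.

**Step 3: Local instability.** Take an equilibrium whose normalised point lies in $\mathcal U$. All entries of $f$ are positive there, so $\beta>0$ and

$$
\|f_\perp\|\le\|f\|\le\beta/\min_jv_j .
$$

Convexity and the gradient bound give

$$
-q\cdot\nabla_q\beta\le\beta(f_\perp,0)-\beta\le\beta(0,0)-\tfrac56\beta .
$$

Inserting this and $|f_\perp\!\cdot\nabla_{f_\perp}\beta|\le\beta/6$ in (10) yields

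$$
\partial_R\beta\le2\beta(0,0)-\tfrac12\beta .
$$

For $\sigma\ge\sigma_*(l)$ we have $\beta(0,0)\le0$, so the equilibrium is unstable.

**Step 4: Distant equilibria.** Suppose that a stable admissible equilibrium exists with $\sigma_*(l)\le\sigma<\eta$. It satisfies

$$
u^\dagger L_*u=\sigma\|u\|^2+b^\top E .
$$

We claim that $b^\top E\le\eta\|u\|^2$ if $l_0$ is small in terms of $\eta$. This is clear if $\|u\|\ge\|b\|/\eta$.

Otherwise, admissibility confines all $E_j$ to a fixed compact subinterval of $(0,\infty)$, so $\gamma=O(|l|)$. Testing (7) with $v$ and using $\sigma\ge0$ gives $\sum_ja_jv_j^2=O(|l|)$. Thus every $a_j\le\eta$ for small $l_0$, and the claim follows from $b^\top E=\sum_ja_jE_j^2$.

Consequently $u^\dagger L_*u\le2\eta\|u\|^2$. Up to a global phase, $u/\|u\|$ is then within $O(\sqrt\eta)$ of $v$. For small $\eta$ the normalised point lies in $\mathcal U$, contradicting Step 3.

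**Step 5: Existence.** Let $-\eta<\sigma<\sigma_*(l)$. Take the normalised point with $f_\perp=q=0$ and scale it by a fixed factor $t$ with $t\min_jv_j>1/\rho$. The result is an equilibrium for $P^m=0$ and $b=t\beta(0,0)v>0$. It is admissible for small $\eta$ and $l_0$.

As $(\sigma,l)\to0$, its linearisation tends to (4) with $A=0$ and $S=L_*\oplus L_*$. This decoupled system has a double zero eigenvalue, and its other eigenvalues have negative real part. For small $\eta$ and $l_0$, stability is therefore decided by one real eigenvalue. By (10), $\partial_R\beta=\beta(0,0)>0$. Hence $\chi'(0)>0$ and this eigenvalue is negative. This proves part I.

**Step 6: Divergence.** Put $b_\perp=b-vv^\top b$ and $q_0=P^m-D\mathbf 1\,(\mathbf 1^\top P^m)/\operatorname{tr}D$. After rescaling and shifting $\Omega$, each solution of

$$
\beta(sb_\perp,\,s^2q_0)=s\,v^\top b
$$

with small $s>0$ gives an equilibrium with $R=1/s$. The implicit function theorem provides a solution $\sigma(s)$ with $\sigma(0)=\sigma_*(l)$ and

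$$
\sigma'(0)=\frac{v^\top b-b_\perp\!\cdot\nabla_{f_\perp}\beta}{\partial_\sigma\beta}<0,
$$

because the numerator is at least $\frac56v^\top b$. This proves part II. ∎

The numerical study in Ref. [3] uses the same ratio of conductance to susceptance on every line. In that setting the condition $h=0$ takes a simple form.

**Corollary 4.** *Let $G_*$ be the Laplacian of the line susceptances. Then $\sigma_*\equiv0$ if the shunt susceptance of the grid $L_*$ equals $X_j^{-1}$ at every node. Otherwise $\sigma_*(l)>0$ for all small $l\ne0$.*

*Proof.* Write $L_*=G_*+\operatorname{diag}(s_j)$, where $s_j$ is $X_j^{-1}$ minus the shunt susceptance. If all $s_j=0$, then $G_*v=0$ and $h=0$. Conversely, $h=0$ gives $-s_jv_j^2=D_j\,v^\top G_*v/\operatorname{tr}D\ge0$. Since $\sum_js_jv_j=-\mathbf 1^\top G_*v=0$, all $s_j$ vanish. ∎

## VI. Analysis of model systems

### A. Two machines

The two-machine system of Ref. [3] has $B_{12}=1$, shunt susceptances $0.2$ and $E^f_j=1$. Thus $\sigma=0.2-1/\Delta X$.

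Equilibria do exist beyond $\Delta X=5$. For $G=0$, $\Delta X=10$ and $P^m_1=-P^m_2=0.6$, one has $E_1=E_2=1$ and $\cos(\delta_1-\delta_2)=0.8$. The isolated angle subsystem is stable. So is the isolated voltage subsystem, whose block in $S$ has eigenvalues $0.1$ and $1.7$.

By Theorem 1, this equilibrium is unstable, as is every other lossless equilibrium with $\Delta X\ge5$. By Corollary 4, the boundary stays exactly at $\Delta X=5$ for all sufficiently small loss factors.

Now keep the line lossless and attach a shunt conductance $l$ to machine 1. The equations $f=q=0$ give $E_1=E_2$, $\cos(\delta_1-\delta_2)=1-\sigma$ and $\sin(\delta_1-\delta_2)=-l/2$. Hence

$$
\sigma_*(l)=1-\sqrt{1-l^2/4}=l^2/8+O(l^4),
$$

in agreement with (8).

### B. Large grids

To test Theorem 2, we first show that a broad class of matrices can be built into a grid.

**Lemma 2.** *Let $\Lambda$ be a real symmetric $n\times n$ matrix with non-positive off-diagonal entries. Let $a\succ0$ and $g\succeq0$ be diagonal, and suppose that all eigenvalues of*

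$$
K=\begin{pmatrix}\Lambda+a&-g\\ g&\Lambda\end{pmatrix}
$$

*have positive real part. For each $\eta>0$ there is an inductive grid of $n+6$ machines, with non-negative line conductances and a stable equilibrium with all $E_j=1$, such that:*

- *the first $n$ machines have $X_j=T_j=D_j=1$, a common inertia below $\eta$, and $E^f_j=a_j$;*
- *the corresponding block of $L$ is $\Lambda+a$;*
- *$\gamma\le\|g\|+\eta$.*

*Proof.* Give the first $n$ machines the angle $0$ and join them by lossless lines with $B_{jk}=-\Lambda_{jk}$. Place six further machines on a lossless ring, at the angles $0,\pi/3,\dots,5\pi/3$. The ring lines have susceptance $\kappa$, and the ring machines have $X_j^{-1}=\tau_j=D_j=\kappa$ and $a_j=7\kappa$.

For $j\le n$, put $r_j=\sum_k\Lambda_{jk}$. Join machine $j$ to the ring machine at angle $0$ by a line with susceptance $2+\max(r_j,0)$ and conductance $g_j$. Join it to the ring machine at angle $\pi$ by a lossless line with susceptance $2+\max(-r_j,0)$. At every node, choose the shunt so that

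$$
L_{jj}=a_j+\sum_{k\ne j}B_{jk}\cos(\delta_j-\delta_k).
$$

With all $E_j=1$ we have $Gu=0$ and $z_j=a_j$. This is an equilibrium for $P^m=0$ and $b_j=a_j$. The first block of $L$ is $\Lambda+a$, and by (3) the corresponding block of $S+A$ is $K$.

As $\kappa\to\infty$, we have $\gamma\to\|g\|$, and $\Phi^{-1}(S+A)$ tends to a block triangular matrix. One diagonal block is $K$. The other is the symmetric matrix of the isolated ring with $\kappa=1$. By (5), its quadratic form is

$$
7\|\epsilon\|^2+\tfrac12\sum_k|w_{k+1}-w_k|^2+\sqrt3\sum_k(\epsilon_k+\epsilon_{k+1})(y_{k+1}-y_k).
$$

Completing the square bounds this below by

$$
\|\epsilon\|^2+\tfrac12\sum_k\big(y_{k+1}-y_k+\sqrt3(\epsilon_k+\epsilon_{k+1})\big)^2 ,
$$

which vanishes only on the phase shift. Fix $\kappa$ large. Then $\Phi^{-1}(S+A)$ has a simple zero eigenvalue, and all others have positive real part.

Finally set $M=m_0D$ and let $m_0\to0$. Then $2N$ roots of $\chi$ tend to the eigenvalues of $-\Phi^{-1}(S+A)$, and the other $N$ satisfy $m_0\mu\to-1$. Since zero is always a root, the equilibrium is stable for small $m_0$. ∎

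Next we need a nilpotent matrix whose symmetric part has a very negative eigenvalue. Triangular truncation of a discrete Hilbert transform is the classical source of such matrices [12, 13]. The additional task here is to obtain the signs required by inductive lines.

For $m\ge1$ and $j,k=1,\dots,m$, set

$$
\varphi_j=\frac{(2j-1)\pi}{4m},\qquad C_{jk}=\frac1{m\sin(\varphi_j+\varphi_k)},\qquad \Delta_j=\frac1m\sum_k\cot(\varphi_j+\varphi_k).
$$

Let $\Delta=\operatorname{diag}(\Delta_j)$ and $F=C-\Delta$.

**Lemma 3.**

*I. The matrices*

$$
Z=\begin{pmatrix}-\Delta+i\mathbb I&C\\ C&-\Delta-i\mathbb I\end{pmatrix},\qquad Z'=\begin{pmatrix}F&-\mathbb I\\ \mathbb I&F-2C\end{pmatrix}
$$

*are nilpotent.*

*II. One has $\Delta_1\ge\frac2\pi\ln\frac{2m}\pi$ and $\lambda_{\min}(F)\le1-\Delta_1$.*

*III. In a suitable real orthonormal basis, $F$ is diagonal and $2C=YY^\top$, where $Y$ is an entrywise non-negative $m\times2m$ matrix.*

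*Proof.* I. For $\theta\in\{\pm2\varphi_j\}$, the vectors

$$
e_\theta(\nu)=(2m)^{-1/2}e^{i\theta(\nu-1/2)},\qquad \nu=1,\dots,2m,
$$

form an orthonormal basis. The matrix $H=\sum_\theta i\operatorname{sgn}(\theta)\,e_\theta e_\theta^\dagger$ has zero diagonal. Let $\mathcal T$ multiply the $(\nu,\nu')$ entry of a matrix by $\operatorname{sgn}(\nu-\nu')$. Then $H+\mathcal T(H)$ is strictly triangular, hence nilpotent.

For $\vartheta\ne\theta$ and $\phi=(\vartheta-\theta)/2$, summing a geometric series gives

$$
\mathcal T(e_\vartheta e_\vartheta^\dagger)\,e_\theta=\frac{e_\vartheta-\cos\phi\;e_\theta}{2im\sin\phi}.
$$

Since $\mathcal T(\mathbb I)=0$, we may subtract $i\operatorname{sgn}(\theta)\mathbb I$ from $H$ when computing $\mathcal T(H)e_\theta$. This yields

$$
\mathcal T(H)\,e_{\pm2\varphi_j}=-\Delta_j\,e_{\pm2\varphi_j}+\sum_kC_{jk}\,e_{\mp2\varphi_k}.
$$

Thus $Z$ represents $H+\mathcal T(H)$. Writing its argument as $(\epsilon+iy,\epsilon-iy)$ shows that it is similar to $Z'$.

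II. The cotangent is decreasing, so

$$
\Delta_1=\frac1m\sum_{k=1}^m\cot\frac{k\pi}{2m}\ge\frac2\pi\int_{\pi/2m}^{\pi/2}\cot t\,dt\ge\frac2\pi\ln\frac{2m}\pi .
$$

Moreover, $\lambda_{\min}(F)\le C_{11}-\Delta_1$ and $C_{11}\le1$.

III. Put $t_j=\tan\varphi_j$, $W=\operatorname{diag}(t_j)$ and $\zeta_j=1/(\sqrt m\cos\varphi_j)$. Then $C_{jk}=\zeta_j\zeta_k/(t_j+t_k)$, so $WC+CW=\zeta\zeta^\top$. The vector $\zeta$ is an eigenvector of $F$, because

$$
\frac{(F\zeta)_j}{\zeta_j}=\frac1m\sum_k\frac{(1+t_k^2)-(1-t_jt_k)}{t_j+t_k}=\frac1m\sum_kt_k .
$$

Furthermore,

$$
FW^2-W^2F=\zeta\zeta^\top W-W\zeta\zeta^\top .
$$

The compressions of $F$ and $W^2$ to $\zeta^\perp$ therefore commute. Take the basis consisting of $\zeta/\|\zeta\|$ and their joint orthonormal eigenvectors $o_k$, with signs chosen so that $o_k^\top W^2\zeta\le0$.

In this basis $F$ is diagonal, and $W^2+s^2\mathbb I$ is positive definite with non-positive off-diagonal entries. Hence $\zeta_s=(W^2+s^2\mathbb I)^{-1}\zeta$ has non-negative coordinates. The identity

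$$
\frac1{t_j+t_k}=\frac2\pi\int_0^\infty\frac{s^2\,ds}{(t_j^2+s^2)(t_k^2+s^2)}
$$

gives $2C=\frac4\pi\int_0^\infty s^2\zeta_s\zeta_s^\top ds$.

By partial fractions, the matrices $\zeta_s\zeta_s^\top$ span a space of dimension at most $2m$. By Carathéodory's theorem for cones, each finite Riemann sum has the form $YY^\top$ with $2m$ non-negative columns. Along Riemann sums converging to $2C$ these factors are bounded, and a convergent subsequence gives the claim. ∎

**Theorem 4** (The logarithm and its constant are sharp). *There are inductive grids, with non-negative line conductances and stable equilibria with all $E_j=1$, of the following two kinds.*

*I. For every $m\ge1$, every $N\ge3m+6$ and every $0\le c<\frac2\pi\ln\frac{2m}\pi-2$, there is one with $N$ machines for which $L_{c\gamma}$ has a negative diagonal entry. Consequently, the best constant in (7) is $(2/\pi+o(1))\ln N$.*

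*II. There is an absolute constant $C_0$ such that, for every $l\in(0,1]$, there is one with $N\le e^{C_0/l}$, $\gamma\le3l$ and $L_{11}\le-1$, hence depth $\sigma\ge1$. Each of its lines has conductance at most $l$ times its susceptance. All machines but six are identical, with $X_j=T_j=D_j=1$ and $M_j\le1$, and each of these has total line susceptance at most $C_0$.*

*Proof.* I. Work in the basis of Lemma 3.III, and append zero columns to $Y$ until it has $N-m-6$ columns. For large $d$, set

$$
\Lambda=\begin{pmatrix}F+\mathbb I&-\sqrt d\,Y\\ -\sqrt d\,Y^\top&d\,\mathbb I\end{pmatrix},\qquad a=d^{-1}\mathbb I\oplus d^2\mathbb I,\qquad g=\mathbb I\oplus0 .
$$

The off-diagonal entries of $\Lambda$ are non-positive.

Suppose that $K$ has an eigenvalue $\lambda$ with $\Re\lambda\le0$ for arbitrarily large $d$. Eliminating the second group of nodes shows that $\lambda$ is an eigenvalue of

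$$
\begin{pmatrix}F+(1+d^{-1})\mathbb I-\dfrac{2d}{d+d^2-\lambda}\,C&-\mathbb I\\[2mm] \mathbb I&F+\mathbb I-\dfrac{2d}{d-\lambda}\,C\end{pmatrix}.
$$

These matrices are uniformly bounded for $\Re\lambda\le0$ and $d\ge1$, so $\lambda$ stays bounded. They therefore converge to $\mathbb I+Z'$, whose only eigenvalue is $1$. This is a contradiction, so Lemma 2 applies for large $d$.

At the node corresponding to $\lambda_{\min}(F)$, as $d\to\infty$ and $\eta\to0$,

$$
(L_{c\gamma})_{jj}\le\lambda_{\min}(F)+1+c+o(1).
$$

The right-hand side is eventually negative by Lemma 3.II. Taking $m=\lfloor(N-6)/3\rfloor$ shows that the best constant is at least $\frac2\pi\ln N-O(1)$. Theorem 2 supplies the upper bound.

II. Choose the least $m$ with $\frac2\pi\ln\frac{2m}\pi\ge3/l$. In the original basis, set

$$
\Lambda=l\begin{pmatrix}\mathbb I-\Delta&-C\\ -C&\mathbb I-\Delta\end{pmatrix},\qquad g=2l\,\mathbb I\oplus0,\qquad a=a_0\mathbb I .
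$$

For $a_0=0$, the matrix $K$ is the real form of $\Lambda+ig$, which is similar to $l\,(Z+(1+i)\mathbb I)$. The eigenvalues of $K$ are then $l(1\pm i)$. Lemma 2 therefore applies for some small $a_0\in(0,1]$, and we take $\eta=l$. We obtain $N=2m+6$, $\gamma\le3l$ and

$$
L_{11}=l(1-\Delta_1)+a_0\le-1 .
$$

Each lossy line has conductance $2l$ and susceptance at least $2$. Finally, $C_{jk}\le1/\min(\nu,2m-\nu)$ with $\nu=j+k-1$, so

$$
|\Delta_j|\le\sum_kC_{jk}\le2(1+\ln m).
$$

Since $l\ln m$ is bounded, so are the absolute row sums of $\Lambda$. By the construction in Lemma 2, this bounds the total line susceptance at each of the first $2m$ machines. ∎

In part II, the necessary voltage criterion of Ref. [3] (its Corollary 2) fails by a fixed margin at a single machine. The equilibrium is nevertheless stable, however small the loss factor. That leading-order criterion is therefore not uniform in the size of the grid. Conversely, (7) shows that any example with these properties needs $\ln N$ of order at least $1/l$.

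## VII. Conclusion

In the lossless third-order model, no choice of power injections gives a stable equilibrium beyond the voltage-divergence boundary. For a fixed inductive grid and admissible equilibria, small losses move the boundary outwards by the amount (8). With a uniform loss factor this shift vanishes exactly in the homogeneous case. For small losses, this explains the fixed boundary observed in Ref. [3] and shows that it is special to such grids. Over all grids, the effect of losses is governed by (7), whose optimal constant is asymptotic to $(2/\pi)\ln N$.

Two questions remain open. The upper and lower bounds on the optimal constant differ by a term of order $\ln\ln N$. Also, the extremal grids contain lines in antiphase, and we do not know whether the logarithm persists when all angle differences across lines are below $\pi/2$.
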